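# Optimal Learning-Augmented Private Release of Multiple Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Priors on the locations of $m$ quantiles can reduce the error of releasing them under $\varepsilon$-differential privacy. Khodak, Amin, Dick and Vassilvitskii bounded this error by a logarithmic measure of prior quality times $\exp(O(\sqrt{\log m}))$, and asked for a polylogarithmic dependence on $m$. We determine the optimal error. If every prior gives probability at least $p\le1/2$ to a correct answer, the best maximum rank error achievable with failure probability $\beta\le1/10$ and $\varepsilon\le1$ is

$$\Theta\left(\frac1\varepsilon\left(\log\frac1{\beta p}+\log m\cdot\min\left\{\frac1p,\ \log m\right\}\right)\right).$$

The upper bound is attained by one algorithm that runs in expected polynomial time and knows neither $p$ nor $\beta$. It makes no assumption on the data or the quantiles, and its first term depends only on each quantile's own prior. In particular, priors of constant quality reduce the error to $O(\log(m)/\varepsilon)$, below the $\log^2m$ barrier of private counting. The lower bound comes from a new hard distribution for counting with a small range of possible answers.

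## 1 Introduction

A curator who releases quantiles under differential privacy (DP) often has some idea of where they lie, from public records or earlier releases. Khodak et al. (2023) model this knowledge by a prior $\mu_i$ for each quantile $q_i$. They measure its quality by a number $\Psi_i\in(0,1]$, a smoothed version of the probability that $\mu_i$ gives to a correct answer. For one quantile, the exponential mechanism has rank error at most $\frac2\varepsilon\log\frac1{\beta\Psi_1}$ with probability $1-\beta$. For $m$ quantiles, their main result (Theorem 3.3 there) bounds the maximum rank error by

$$\frac{2\pi^2}\varepsilon\exp\left(2\sqrt{\log2\,\log(m+1)}\right)\log\frac m{\beta\Psi},\tag{1}$$

where $\Psi$ is a harmonic mean of the qualities.

This bound leaves three questions. Its dependence on $m$ exceeds every power of $\log m$, and its authors ask whether this is necessary. It also lets one poor prior spoil the guarantee for every quantile. Finally, private counting is now known to require error $\Omega(\log^2(m)/\varepsilon)$ on $m$ prefix sums (Bairaktari et al., 2026; Harrison & Leeman, 2026), and the best prediction-free quantile bound contains the same term (Imola et al., 2025). Can imperfect predictions remove it?

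We answer all three. Write $\ell=\lceil\log_2(m+1)\rceil$ and $p=\min_i\Psi_i$. Our contributions are:

1. An efficient $\varepsilon$-DP algorithm whose error on quantile $i$ is, with probability $1-\beta$ and for all $i$ at once,
$$O\left(\frac1\varepsilon\left(\log\frac1{\beta\Psi_i}+\ell\min\left\{\frac1p,\ell\right\}\right)\right).$$
Each quantile pays its own single-quantile error, up to a constant, plus an additive overhead (Theorem 3.1).
2. A lower bound on the maximum error that matches this in $m$, $p$, $\beta$ and $\varepsilon$ simultaneously (Theorem 4.1).
3. The optimal bound in terms of the harmonic mean. For guarantees of the form (1), the right prefactor is $\Theta(\log m)$ (Corollary 4.1).

For constant $\beta$, the optimal error has three regimes:

| Prior quality | $\varepsilon\times$ optimal error |
|---|---|
| $1/\ell\le p\le1/2$ | $\Theta(\ell/p)$ |
| $e^{-\ell^2}\le p\le1/\ell$ | $\Theta(\ell^2)$ |
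| $p\le e^{-\ell^2}$ | $\Theta(\log(1/p))$ |

The first regime has no single-quantile analogue: the error is linear in $1/p$ rather than logarithmic.

## 2 Related work

Gillenwater et al. (2021) release many quantiles with one exponential mechanism, sampled by dynamic programming. Kaplan et al. (2022) split the data recursively and obtain error $O(\log^2m\,\log(bm/\beta)/\varepsilon)$, where $b$ is the ratio of the domain length to the minimum separation of the data. Bound (1) comes from a $K$-ary version of their method. Imola et al. (2025) obtain $O((\log b+\log m\log(m/\beta))/\varepsilon)$ when the target ranks are $\Omega(m\log m\log b/\varepsilon)$ apart. With uniform priors, our theorem gives $O((\log(b/\beta)+\log^2m)/\varepsilon)$ with no spacing condition.

One can pass priors to these prediction-free methods by discretizing along the quantiles of their mixture. The resulting bounds depend on the worst prior and retain the $\log^2m$ term. We know of no earlier tight tradeoff between error and prior quality.

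The closest lower bounds are those of Bairaktari et al. (2026) and Harrison & Leeman (2026) for continual counting, both related to a decoder of Ghazi et al. (2023). We borrow their strategy of locating a change in the input from the extremes of the residual over subtrees, and then applying group privacy. Their theorems do not confine each answer to a short public list, which is what a good prior does. Our hard distribution does so by alternating between levels, in the manner of pointer chasing (Nisan & Wigderson, 1993).

Our algorithm uses several existing ideas:

- the depth-biased splitting of PrivTree (Zhang et al., 2016);
- private partitions, and their use before tree aggregation (Dwork et al., 2015);
- the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011);
- scoring an output by the variation of its rank errors (Gillenwater et al., 2021);
- private selection among runs of a private algorithm (Gupta et al., 2010; Liu & Talwar, 2019).

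The main new algorithmic step is to select *clusters* of predicted values rather than individual values. This leaves few enough low-scoring outputs for a single exponential mechanism to succeed.

## 3 Augmenting quantile release with priors

### 3.1 Problem setup

A dataset $x$ is a multiset of $n$ reals. Two datasets are **neighbors** if one arises from the other by replacing one entry. An algorithm is **$\varepsilon$-DP** if the probability of each event changes by a factor of at most $e^\varepsilon$ between neighbors. The **sensitivity** of a function is its largest change between neighbors. We use basic composition and the exponential mechanism: if $f(\cdot,o)$ has sensitivity at most $\Lambda$ for all $o$, sampling in proportion to $e^{-af(x,o)}\nu(do)$ is $2a\Lambda$-DP for any base measure $\nu$ (McSherry & Talwar, 2007).

Fix $0<q_1\le\dots\le q_m<1$ and target ranks $r_i=\lfloor q_in\rfloor$. Let $F(o)$ be the number of entries of $x$ below $o$. The errors of outputs $o_1,\dots,o_m$ are

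$$\operatorname{Gap}_i(o)=|F(o)-r_i|,\qquad\operatorname{Gap}_{\max}=\max_i\operatorname{Gap}_i(o_i).$$

The priors $\mu_1,\dots,\mu_m$ are arbitrary public probability measures on $\mathbb R$.

**Definition 3.1** (Khodak et al., 2023). The **quality** of $\mu_i$ on $x$ is

$$\Psi_i=\Psi_i^{(\varepsilon)}=\int e^{-\varepsilon\operatorname{Gap}_i(o)/2}\,\mu_i(do).$$

It is at least $\Psi_i^{(\infty)}=\mu_i\{\operatorname{Gap}_i=0\}$.

Put $U_i=-\log\Psi_i$ and $p_x=\min_i\Psi_i$. The definition shows that $U_i$ has sensitivity at most $\varepsilon/2$, and that for all $\gamma\ge0$,

$$\mu_i\{\operatorname{Gap}_i\le\gamma\}\ge\Psi_i-e^{-\varepsilon\gamma/2}.\tag{2}$$

Throughout, all implicit constants are absolute, and

$$\ell=\lceil\log_2(m+1)\rceil,\qquad\eta=\varepsilon/24,\qquad g=40\ell/\eta.$$

We call an algorithm **efficient** if its expected time is polynomial in $m$, $n$ and $\lceil\varepsilon\rceil$. We assume exact real arithmetic and access to the distribution and quantile functions of the priors and their average. Only the output is released, not the running time.

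### 3.2 Warm-up: From occasional success to exponential tails

It suffices to build a private algorithm that meets its error target some of the time, provided the target has low sensitivity. The target itself need not be released.

**Lemma 3.1.** *Let $P_x$ be the output law of an $\varepsilon_0$-DP algorithm. Let $\Delta(x,o)\ge0$ have sensitivity at most $\Lambda$, and suppose $P_x\{\Delta(x,\cdot)=0\}\ge\kappa>0$ for every $x$. Draw $o\sim P_x$ repeatedly, accept each draw with probability $e^{-\eta\Delta(x,o)/\Lambda}$, and output the first accepted draw. This is $2(\varepsilon_0+\eta)$-DP and makes at most $1/\kappa$ draws in expectation. With probability at least $1-\beta$, the output has $\Delta\le\frac\Lambda\eta\log\frac1{\kappa\beta}$.*

*Proof.* The output law is the normalization of $e^{-\eta\Delta(x,o)/\Lambda}P_x(do)$. Between neighbors, this measure and its total mass each change by a factor of at most $e^{\varepsilon_0+\eta}$. The total mass is the acceptance probability and is at least $\kappa$. The mass of $\{\Delta>z\}$ is at most $e^{-\eta z/\Lambda}$. ∎

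### 3.3 Releasing many quantiles

We apply Lemma 3.1 to a mixture of two proposals. The first works for priors of any quality. It grows a private tree over the average prior, extracts $\operatorname{poly}(m)$ candidate values, and estimates their ranks together.

**Lemma 3.2** (tree proposal; cf. Appendix A.1). *There are a constant $C_0\ge160$ and an efficient $11\eta$-DP algorithm that, on every dataset and with probability at least $1/2$, has $\operatorname{Gap}_i(o_i)\le C_0(U_i+\ell^2)/\eta$ for all $i$.*

The second proposal avoids the $\ell^2$ term. Let $\mathcal L$ be the set of powers of two in $[2,2\ell]$, and let $Q_i$ be the quantile function of $\mu_i$. For $L\in\mathcal L$, summarize $\mu_i$ by the list

$$\mathcal C_i^L=\{Q_i(j/L):0<j<L\}.$$

These lists are nested. If $L$ is a little larger than $1/p_x$, each contains a nearly correct answer.

To use Lemma 3.1 we need a low-sensitivity version of this statement. For a finite sequence $e$, let $\operatorname{var}(e)$ be the sum of the absolute differences between consecutive terms after prepending a zero. It bounds every $|e_i|$ and does not increase on passing to a subsequence. Fix a maximal set $N\subseteq[m]$ whose target ranks are pairwise more than $2g$ apart, and define

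$$s_L(x)=\min\left\{\operatorname{var}\big((e_i)_{i\in N}\big)\ :\ \begin{array}{l}c_i\in\mathcal C_i^L\text{ is nondecreasing in }i\in N,\\ |F(c_i)-r_i-e_i|\le g\text{ for all }i\in N\end{array}\right\},$$

$$\sigma(x)=\min\Big\{\ell g,\ \min_{L\in\mathcal L}\max\{Lg,s_L(x)\}\Big\}.$$

An empty minimum is $+\infty$.

**Lemma 3.3** (cf. Appendix A.2). *The function $\sigma$ is efficiently computable, has sensitivity at most $2$, and satisfies $\sigma(x)\le g\min\{4/p_x,\ell\}$. If $\sigma(x)<\ell g$, then $s_L(x)\le Lg\le2\sigma(x)$ for some $L\in\mathcal L$.*

It is tempting to choose one value from each list by an exponential mechanism that penalizes the variation of the rank errors. The obstacle is that a list can contain values of nearly equal rank, so exponentially many choices can have moderate variation.

We therefore first merge nearby values into clusters, privately. A cluster spans $O(Lg)$ ranks, and different clusters of one list are $\Omega(g)$ ranks apart. At most $(2m+1)^k$ choices of clusters then have variation at most $kg$. Since $g$ is a large multiple of $\log(m)/\varepsilon$, the exponential weights dominate this count.

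**Lemma 3.4** (list proposal; cf. Appendix A.3). *For each $L\in\mathcal L$ there is an efficient $8\eta$-DP algorithm that has $\operatorname{Gap}_{\max}\le80Lg$ with probability at least $1/2$ on every dataset with $s_L(x)\le Lg$.*

**Theorem 3.1.** *There is a constant $C$ such that, for all $\varepsilon>0$, quantiles and priors, an efficient $\varepsilon$-DP algorithm has the following guarantee. For every dataset $x$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\operatorname{Gap}_i(o_i)\le\frac C\varepsilon\left(\log\frac1{\beta\Psi_i}+\ell\min\left\{\frac1{p_x},\ell\right\}\right)\qquad\text{for all }i\in[m].$$

*Proof.* Let $P_x$ run the tree proposal with probability $1/2$, and otherwise the list proposal with a uniform $L\in\mathcal L$. This is $11\eta$-DP. Set

$$\alpha_i(x)=C_0\big(U_i/\eta+\sigma(x)\big),\qquad\Delta(x,o)=\max\Big\{0,\ \max_i\big(\operatorname{Gap}_i(o_i)-\alpha_i(x)\big)\Big\}.$$

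Since $U_i/\eta$ has sensitivity at most $12$, the function $\Delta$ has sensitivity at most $\Lambda=1+14C_0$.

If $\sigma(x)=\ell g$, then $\sigma(x)\ge\ell^2/\eta$, so the tree proposal achieves $\Delta=0$ with probability at least $1/2$. Otherwise take $L$ from Lemma 3.3. Then $80Lg\le160\sigma(x)\le\alpha_i(x)$, so the list proposal with this $L$ achieves $\Delta=0$ with probability at least $1/2$.

As $|\mathcal L|\le\ell$, Lemma 3.1 applies with $\kappa=1/(4\ell)$. The resulting algorithm is efficient and is $24\eta=\varepsilon$-DP. With probability at least $1-\beta$, every $i$ satisfies

$$\operatorname{Gap}_i(o_i)\le C_0\left(\frac{U_i}\eta+g\min\left\{\frac4{p_x},\ell\right\}\right)+\frac\Lambda\eta\log\frac{4\ell}\beta.$$

Substituting $g$ and $\eta$ gives the claim. ∎

## 4 Optimality and uses of the guarantee

### 4.1 A matching lower bound

If $\Psi_i^{(\infty)}>1/2$, the median of $\mu_i$ is already a correct answer. For every weaker promise of this kind, Theorem 3.1 is optimal.

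**Theorem 4.1** (cf. Appendices B.1 and B.2). *Let $m\ge1$, $\varepsilon\in(0,1]$, $p\in(0,1/2]$ and $\beta\in(0,1/10]$. Put*

$$R=\frac1\varepsilon\left(\log\frac1{\beta p}+\ell\min\left\{\frac1p,\ell\right\}\right),$$

*and suppose consecutive terms of $0,r_1,\dots,r_m,n$ differ by at least $R$. There are priors with densities such that every $\varepsilon$-DP algorithm has $\operatorname{Gap}_{\max}=\Omega(R)$ with probability greater than $\beta$ on some dataset of distinct points satisfying $\Psi_i^{(\infty)}\ge p$ for all $i$.*

The spacing condition holds for any distinct quantiles once $n$ is large. Since $\Psi_i\ge\Psi_i^{(\infty)}$, the two theorems match under either notion of quality.

The proof hides a random leaf of a tree of depth $D=\Theta(\min\{1/p,\ell\})$ in the difference between two nearby datasets. One dataset says little about the even digits of the leaf, and the other says little about its odd digits. An accurate output would reveal many of the digits missing from one of them, which privacy forbids.

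We can also settle the question in the terms of (1).

**Corollary 4.1** (cf. Appendix B.3).

1. *Let $\varepsilon,p,\beta$ be as in Theorem 4.1, with distinct quantiles and $n$ sufficiently large. Under the promise that the harmonic mean of the $\Psi_i$ is at least $p$, the optimal worst-case error is $\Theta\big((\log\frac1{\beta p}+\ell^2)/\varepsilon\big)$.*
2. *Let $\Psi$ be the harmonic mean of the $\Psi_i^{(\varepsilon_i)}$, for any $\varepsilon_i\in[\varepsilon/\ell,\infty]$. The algorithm of Theorem 3.1 has $\operatorname{Gap}_{\max}=O\big(\frac\ell\varepsilon\log\frac{2m}{\beta\Psi}\big)$ with probability at least $1-\beta$. No algorithm can replace the factor $\ell$ by $o(\ell)$.*

Part 2 covers the choice $\varepsilon_i=\varepsilon/\ell$ in Theorem 3.2 of Khodak et al. (2023), and the $\varepsilon$-free measure used in their applications. Their $K$-ary algorithm uses smaller budgets, with $\max_i\varepsilon/\varepsilon_i=\exp((1+o(1))\sqrt{\log2\log m})$. In that measure the same proof gives a prefactor $O(\ell+\max_i\varepsilon/\varepsilon_i)$, which also improves on (1).

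### 4.2 Robustness

Following Khodak et al. (2023), one can hedge by mixing each prior with a trusted prior $\rho$, such as a Cauchy distribution. Let $p_\rho=\min_i\rho\{\operatorname{Gap}_i=0\}$.

**Corollary 4.2.** *With priors $(1-\lambda)\mu_i+\lambda\rho$ for $\lambda\in(0,1)$, with probability at least $1-\beta$,*

$$\operatorname{Gap}_{\max}=O\left(\frac1\varepsilon\left(\log\frac1\beta+\min\left\{\frac{\ell}{(1-\lambda)p_x},\ \ \ell^2+\log\frac1{\lambda p_\rho}\right\}\right)\right),$$

*where $p_x$ refers to the unmixed priors.*

*Proof.* Quality is linear in the prior, so each mixture has quality at least $\max\{(1-\lambda)p_x,\lambda p_\rho\}$. Apply Theorem 3.1 and $\log z\le z$. ∎

For constant $\lambda$ and $\beta$, perfect predictions give error $O(\ell/\varepsilon)$ and arbitrary predictions give $O((\ell^2+\log(1/p_\rho))/\varepsilon)$. The corresponding bounds in Corollary 4.2 of Khodak et al. (2023) are roughly $m^{0.7}/\varepsilon$ and $\ell^2\log(m/p_\rho)/\varepsilon$.

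### 4.3 Learning

The public-private and sequential methods of Khodak et al. (2023) learn priors by minimizing the surrogate $U_x=\log\sum_i1/\Psi_i^{(\infty)}$, which is at least $\max_iU_i$. Integrating the tail in Theorem 3.1 gives

$$\mathbb E\operatorname{Gap}_{\max}=O\big((U_x+\ell^2)/\varepsilon\big).$$

Their regret and excess-risk bounds for this surrogate can therefore be used with our algorithm. An excess surrogate loss of $\xi$ now adds $O(\xi/\varepsilon)$ to the error bound, with no further factor depending on $m$.

## 5 Conclusion

We have determined, up to constants, how the worst-case error of pure-DP quantile release depends on the number of quantiles and the quality of their priors. Predictions remove the $\log^2m$ overhead once each has quality well above $1/\log m$, and not before. Our constants are large, and we make no claim about empirical performance. A practical version of the list proposal and the corresponding tradeoff under approximate DP remain open.

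## A Section 3 details

### A.1 The tree proposal (Lemma 3.2)

Let $Q$ be the quantile function of $\frac1m\sum_i\mu_i$, with $Q(0)=-\infty$ and $Q(1)=\infty$. For $u\in(0,1)$ write $G_i(u)=\operatorname{Gap}_i(Q(u))$. Since $F\circ Q$ is nondecreasing, the sublevel sets of $G_i$ are intervals.

A *node* of depth $k$ is a dyadic interval $v=[a,b]\subseteq[0,1]$ of length $2^{-k}$. Its children are its two halves, its midpoint is $\bar v$, and its count is $n(v)=F(Q(b))-F(Q(a))$. Each data point is counted by exactly one node at each depth, and these nodes are nested. Let

$$\theta(z)=1-\tfrac34e^{-\max\{z,0\}}.$$

The proposal has four steps. The constant $C_2$ is fixed in the analysis.

1. Split the root. Recursively, split each child $v$ of a split node independently with probability $\theta(\eta n(v)-k)$, where $k$ is the depth of $v$.
2. For each $i$, draw $u_i\in(0,1)$ with density proportional to $e^{-\eta G_i(u)/m}$.
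3. For a split node $v$ of depth $k$, let $j_i(v)$ be the number of split nodes of depth $k$ with midpoint between $u_i$ and $\bar v$, inclusive. Put $\nu_i(v)=((k+1)j_i(v))^{-2}$. For each $i$, draw a split node $w_i$ with probability proportional to $\nu_i(v)e^{-\eta G_i(\bar v)/m}$.
4. Let $H$ contain every $Q(\bar w_i)$, and every $Q(\bar v)$ with $\nu_i(v)\ge1/(C_2m^{16})$ for some $i$. Estimate $F$ on $H$ with the $\eta$-DP binary tree mechanism. For each $i$, output the element whose estimate is closest to $r_i$.

At most two nodes share a pair $(k,j_i)$, so $\sum_v\nu_i(v)\le2(\pi^2/6)^2<6$. Hence $|H|=O(m^{17})$.

**Running time.** At depth $k\ge1$, at most $\eta n/k$ nodes have $\eta n(v)>k$, and none do once $k\ge\eta n$. Every other node, if reached, splits with probability $1/4$. The expected number $a_k$ of split nodes at depth $k$ therefore satisfies

$$a_k\le(\eta n/k)\mathbf 1\{k<\eta n\}+a_{k-1}/2.$$

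So the tree is almost surely finite, with expected size $O(1+\eta n\log(2+\eta n))$. The density in step 2 has at most $n+1$ constant pieces. All steps are thus efficient.

**Privacy.** The probability of a given finite tree is a product over its non-root nodes, with a factor $\theta$ for each split node and $1-\theta$ for each leaf. Add one data point. Only the factors along its path change. The leaf factor is multiplied by a number in $[e^{-\eta},1]$.

Along the path, the arguments $z_k=\eta n(v_k)-k$ decrease by at least $1$ per level. Also $(\log\theta)'(z)=0$ for $z<0$, and $0\le(\log\theta)'(z)\le3e^{-z}$ for $z>0$. The logarithm of the product of the split factors therefore increases by

$$\int_0^\eta\sum_k(\log\theta)'(z_k+s)\,ds\le\frac{3\eta}{1-e^{-1}}<5\eta.$$

An addition thus multiplies the probability of the tree by a number in $[e^{-\eta},e^{5\eta}]$. Comparing two neighbors with their common $n-1$ points shows that step 1 is $6\eta$-DP. Steps 2 and 3 each run $m$ mechanisms that are $2\eta/m$-DP. With step 4, the total is $11\eta$.

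**Accuracy.** Fix $i$, and put $d_i=U_i+\ell$ and $\gamma_i=\frac2\varepsilon\log\frac2{\Psi_i}$. By (2), the interval $\{G_i\le\gamma_i\}$ has length at least $\Psi_i/(2m)$. We exclude four events, each of probability at most $1/(10m)$.

*(a) The tree contains an accurate midpoint.* The interval $\{G_i\le\gamma_i\}$ contains the midpoint of a node $v^*$ of depth at most $k_i=\lceil\log_2(2m/\Psi_i)\rceil=O(d_i)$. Consider the at most $k_i$ non-root nodes on the path to $v^*$, including $v^*$. Except with probability $1/(10m)$, each one that is reached and has $\eta n(v)\ge k_i+\log(10mk_i)$ is split.

If $v^*$ is split, set $v_i=v^*$. Otherwise let $v$ be the first unsplit node on the path, and let $v_i$ be its parent. Then $v$ contains the midpoints of both $v^*$ and $v_i$, so $G_i(\bar v_i)\le\gamma_i+n(v)$. In both cases $v_i$ is a split node of depth at most $k_i$ with $G_i(\bar v_i)=O(d_i/\eta)$.

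*(b) The point $u_i$ is roughly accurate.* We have $\Pr[G_i(u_i)>\gamma_i+z]\le\frac{2m}{\Psi_i}e^{-\eta z/m}$. Take $z=\frac m\eta\log\frac{20m^2}{\Psi_i}$. Outside this event and the one in (a), both $u_i$ and $\bar v_i$ lie in the deterministic interval

$$W_i=\{G_i\le C_1md_i/\eta\},$$

for an absolute constant $C_1$.

*(c) The node $v_i$ has large weight.* Let $Z_k$ count the split nodes of depth $k$ that meet $W_i$. At each depth, at most two nodes meet $W_i$ without being contained in it. The counts of the contained nodes sum to at most $2C_1md_i/\eta$, so at most $2C_1md_i$ of them have $\eta n(v)>1$. The rest split with probability $1/4$ when reached, and their parents meet $W_i$. Hence

$$\mathbb EZ_k\le2+2C_1md_i+\tfrac12\mathbb EZ_{k-1},$$

and $\mathbb EZ_k=O(md_i)$. By Markov's inequality, $\sum_{k\le k_i}Z_k=O(m^2d_i^2)$ except with probability $1/(10m)$. This sum bounds $j_i(v_i)$. Therefore $\nu_i(v_i)\ge1/(C_2m^4d_i^6)$ for an absolute constant $C_2$, which is the one used in step 4.

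*(d) The set $H$ contains an accurate value.* If $d_i<m^2$, then (c) gives $Q(\bar v_i)\in H$. Suppose $d_i\ge m^2$, and condition on outcomes of steps 1 and 2 that satisfy (a)–(c). Except with probability $1/(10m)$,

$$G_i(\bar w_i)\le G_i(\bar v_i)+\frac m\eta\log\frac{60m}{\nu_i(v_i)}=O\left(\frac{d_i+\sqrt{d_i}\log(2d_i)}\eta\right)=O(d_i/\eta).$$

By a union bound, with probability at least $6/10$ the set $H$ contains a value of error $O(d_i/\eta)$ for every $i$.

Finally, the binary tree mechanism on $H$ has $h=\lceil\log_2|H|\rceil+1=O(\ell)$ levels and adds Laplace noise of scale $b=2h/\eta$ to each node. Each estimate contains at most $h$ independent noise terms $Z$, and $\mathbb Ee^{\pm Z/(2b)}=4/3$. A Chernoff bound and a union bound show that, with probability at least $9/10$, all estimates are within $2b(h+\log(20|H|))=O(\ell^2/\eta)$ of the truth. Choosing the closest estimate loses at most twice this amount. Thus all errors are $O((U_i+\ell^2)/\eta)$ with probability at least $1/2$. ∎

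### A.2 The function $\sigma$ (Lemma 3.3)

We first record how to minimize variation subject to interval constraints.

**Lemma A.1.** *Let $I_1,\dots,I_k$ be closed intervals. Put $z_0=0$, and let $z_i$ be the point of $I_i$ nearest to $z_{i-1}$. Then $\min\{\operatorname{var}(e):e_i\in I_i\ \forall i\}=\sum_i|z_i-z_{i-1}|$.*

*Proof.* Let $V_i=\sum_{j\le i}|z_j-z_{j-1}|$. We claim that the least variation of $(e_1,\dots,e_i,z)$ with $e_j\in I_j$ is $V_i+|z-z_i|$, for every $z\in\mathbb R$. This holds for $i=0$. For $e\in I_i$ we have $|e-z_{i-1}|=|e-z_i|+|z_i-z_{i-1}|$. By induction the least variation is therefore $\min_{e\in I_i}(V_i+|e-z_i|+|z-e|)=V_i+|z-z_i|$. Take $i=k$ and minimize over $z$. ∎

*Proof of Lemma 3.3.* Each $z_i$ in Lemma A.1 is zero or an endpoint of one of the intervals. So $s_L$ is the length of a shortest path in a layered graph with polynomially many states $(i,c_i,z_i)$.

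For neighboring datasets, $F'-F$ is a difference of two nondecreasing $\{0,1\}$-valued functions. If $(c_i)$ is nondecreasing, the sequence $(F'-F)(c_i)$ thus has variation at most $2$. Adding it to $e$ turns a feasible pair for $x$ into one for $x'$. So $s_L$ is either identically infinite or has sensitivity at most $2$, and $\sigma$ has sensitivity at most $2$.

For the upper bound we may assume $4/p_x\le\ell$. Choose a power of two $L\in(2/p_x,4/p_x]$, which lies in $\mathcal L$. Since $e^{-\varepsilon g/2}\le1/\ell\le p_x/4$, inequality (2) shows that the interval $\{u\in(0,1):\operatorname{Gap}_i(Q_i(u))\le g\}$ has length at least $p_x/2>1/L$. Hence some $c_i\in\mathcal C_i^L$ has $\operatorname{Gap}_i(c_i)\le g$. These values increase with $i\in N$, because the ranks in $N$ are more than $2g$ apart. So $s_L(x)=0$ and $\sigma(x)\le4g/p_x$.

Finally, suppose $\sigma(x)=\max\{L_0g,s_{L_0}(x)\}<\ell g$. Let $L$ be the least power of two with $Lg\ge\sigma(x)$. Then $L_0\le L<2\sigma(x)/g<2\ell$. The lists are nested, so $s_L(x)\le s_{L_0}(x)\le Lg$. ∎

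### A.3 The list proposal (Lemma 3.4)

Fix a maximal $N_L\subseteq N$ whose ranks are pairwise more than $50Lg$ apart. Sort the union of the lists $\mathcal C_i^L$ for $i\in N_L$. The half-open intervals $[z,z')$ between consecutive values are *cells*, and there are at most $2m\ell$ of them. The half-open interval between consecutive values of a single list is a *link*. Each link is a union of cells.

1. Call a cell *heavy* if its count plus Laplace noise of scale $1/\eta$ exceeds $5g$.
2. Scan the cells from left to right, grouping them into *blocks*. On starting a block, set its threshold to $5g$ plus fresh Laplace noise of scale $2/\eta$. After adding each cell, *close* the block if its count plus fresh Laplace noise of scale $4/\eta$ reaches the threshold. The last block may remain open.
3. Cut every link that contains a heavy cell or a whole closed block. This divides each list into *clusters* of consecutive values.
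4. Call a choice $A=(A_i)_{i\in N_L}$ of one cluster per list *ordered* if $\max A_i\le\min A_{i'}$ whenever $i<i'$. Define
$$I_i(A_i)=[F(\min A_i)-r_i-g,\ F(\max A_i)-r_i+g],$$
$$V(A)=\min\{\operatorname{var}(e):e_i\in I_i(A_i)\text{ for all }i\in N_L\}.$$
Draw an ordered $A$ with probability proportional to $e^{-\eta V(A)}$. If there is none, output zeros.
5. Output $o_i=\min A_i$ for $i\in N_L$. Every other index copies the output of the index in $N_L$ with the nearest rank.

**Running time.** By Lemma A.1, ordered choices correspond bijectively to paths in a layered graph with polynomially many states $(i,A_i,z_i)$, and $e^{-\eta V(A)}$ is a product of edge weights. We sum the path weights backward and then sample forward.

**Privacy.** Step 1 is $2\eta$-DP. Each block in step 2 is a run of AboveThreshold, which with these noise scales is $\eta$-DP for queries of sensitivity one (Dwork & Roth, 2014, Theorem 3.23). The probability of a given outcome of step 2 is a product with one factor per block, and each factor depends only on the data in that block. A replacement affects at most two factors, so step 2 is $2\eta$-DP.

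Given these outcomes, the set of ordered choices is fixed. The elements of $I_i(A_i)$ are exactly the numbers

$$e_i=(1-\tau_i)F(\min A_i)+\tau_iF(\max A_i)-r_i+\zeta_i,\qquad\tau_i\in[0,1],\quad|\zeta_i|\le g.$$

Keep $\tau$ and $\zeta$ fixed and pass to a neighboring dataset. For any nondecreasing $\{0,1\}$-valued $f$, the sequence $(1-\tau_i)f(\min A_i)+\tau_if(\max A_i)$ lies in $[0,1]$ and is nondecreasing, because $A$ is ordered. So $e$ changes by a sequence of variation at most $2$. Hence $V$ has sensitivity at most $2$ and step 4 is $4\eta$-DP. The total is $8\eta$.

**Accuracy.** Steps 1 and 2 use at most $6m\ell\le6\cdot4^\ell$ noise variables. Each exceeds $g/2$ in absolute value with probability at most $e^{-\eta g/8}=e^{-5\ell}$. With probability at least $3/4$ none does, and we condition on such an outcome. Then:

- heavy cells and closed blocks have count at least $4g$;
- a cell that is not heavy, an open block, and a closed block without its last cell each have count at most $6g$.

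A cut link therefore has count at least $4g$. An uncut link meets at most two blocks, since otherwise it would contain a closed one. Its part in each has count at most $6g+6g$, since it contains no heavy cell. A list has at most $L-2$ links, so:

- **(i)** every cluster satisfies $F(\max A_i)-F(\min A_i)\le24(L-2)g$;
- **(ii)** the intervals $I_i$ of different clusters of one list are at distance at least $2g$.

*Some ordered choice has a small score.* Let $(c,e)$ witness $s_L(x)\le Lg$, and let $A_i^*$ be the cluster containing $c_i$. By (i), every $z\in A_i^*$ has

$$|F(z)-r_i|\le Lg+g+24(L-2)g\le25Lg.$$

The ranks in $N_L$ are more than $50Lg$ apart, so $A^*$ is ordered. Restricting $e$ to $N_L$ shows that $V(A^*)\le Lg$.

*Few choices have a small score.* Let $k\ge0$ be an integer, and suppose $V(A)<(k+1)g$ with minimizer $e$. Start a marker at $y=0$ and process $i\in N_L$ in order. While $|y-e_i|\ge g$, move $y$ a distance $g$ toward $e_i$.

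Each move reduces the distance to the current target by $g$. Changes of target increase that distance by at most $\operatorname{var}(e)$ in total. So there are at most $k$ moves. After index $i$ is processed, $y$ is at distance less than $g$ from $I_i(A_i)$, and by (ii) this determines $A_i$. Thus $A$ is determined by the indices and directions of the moves, and

$$|\{A:V(A)<(k+1)g\}|\le(2m+1)^k\le e^{\eta gk/2}.$$

Combining the two facts,

$$\Pr[V(A)\ge3Lg]\le e^{\eta Lg}\sum_{k\ge3L}e^{\eta gk/2}e^{-\eta gk}\le2e^{-\eta Lg/2}<\tfrac14.$$

If $V(A)<3Lg$, then (i) gives $\operatorname{Gap}_i(\min A_i)\le3Lg+g+24(L-2)g\le27Lg$ for $i\in N_L$. Every target rank is within $2g+50Lg$ of a rank in $N_L$. So $\operatorname{Gap}_{\max}\le80Lg$ with probability at least $1/2$. ∎

## B Section 4 details

### B.1 Counting with a small range

For $t\in[T]$, let $\mathbf 1_{>t}\in\{0,1\}^T$ indicate the coordinates after $t$.

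**Lemma B.1.** *Let $D\ge8$ be even, let $K\ge2^{24}$ be an integer, and put $T=K^D$. Let $\mathcal M:\{0,\dots,D\}^T\to\mathbb Z^T$ be a randomized map such that*

$$\Pr[\mathcal M(S)\in\mathcal E]\le T^{1/32}\Pr[\mathcal M(S+\mathbf 1_{>t})\in\mathcal E]$$

*for every event $\mathcal E$, whenever both inputs lie in the domain. Then some $S$ has $\Pr[\|\mathcal M(S)-S\|_\infty\le D/32]\le1/32$.*

*Proof.* Identify $[T]$ with $[K]^D$ in lexicographic order, viewed as the leaves of a $K$-ary tree. A node of level $j\in[D]$ is a prefix of length $j-1$, and the $j$-th digit selects one of its children.

*The hard distribution.* A labeling $\omega$ gives each internal node a label in $[K]\cup\{\bot\}$. For $a\in[K]$, let $\phi_{v,a}$ indicate the leaves below the children $a+1,\dots,K$ of $v$. Let $\phi_{v,\bot}=0$. Define

$$S(\omega)=\frac D2\mathbf 1+\sum_v(-1)^{\operatorname{level}(v)}\phi_{v,\omega_v}.$$

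Each leaf has one ancestor per level, so $S(\omega)\in\{0,\dots,D\}^T$.

Draw a uniform leaf $t=(t_1,\dots,t_D)$, with path $v_1,\dots,v_D,v_{D+1}=t$. Label the nodes off this path independently from the law $\pi$ that gives $\bot$ probability $1/2$ and each $a\in[K]$ probability $1/(2K)$. Complete the labeling in two ways:

- $\omega^0$ gives $v_j$ the label $t_j$ for odd $j$, and $\bot$ for even $j$;
- $\omega^1$ gives $v_j$ the label $t_j$ for even $j$, and $\bot$ for odd $j$.

Writing $S^b=S(\omega^b)$, we have $S^1-S^0=\sum_j\phi_{v_j,t_j}=\mathbf 1_{>t}$.

Draw $Y\sim\mathcal M(S^0)$. Let $M^b(v)$ be the maximum of $S^b-Y$ over the leaves below $v$. Call a child $w$ of $v$ a *$b$-maximizer* if $M^b(w)=M^b(v)$. Define

- $X_0$, the number of even $j$ for which $v_{j+1}$ is the rightmost $0$-maximizer of $v_j$;
- $X_1$, the number of odd $j$ for which $v_{j+1}$ is the leftmost $1$-maximizer of $v_j$.

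Note that $X_b$ is a function of $(\omega^b,t,Y)$.

*Accuracy forces $X_0+X_1\ge D/4$.* Suppose $\|S^0-Y\|_\infty\le D/32$. Along the path, $M^0$ and $M^1$ are nonincreasing integer sequences, lying in $[-D/32,D/32]$ and $[-D/32,D/32+1]$ respectively. Call level $j$ *quiet* if neither changes from $v_j$ to $v_{j+1}$. At most $D/8+1\le D/4$ levels are not quiet. So at least $D/4$ of the pairs $(1,2),(3,4),\dots,(D-1,D)$ consist of two quiet levels.

On such a pair, $M^1-M^0$ has a constant value, either $0$ or $1$.

- Suppose it is $0$, and let $j$ be the even level. Every child $w$ of $v_j$ to the right of $v_{j+1}$ has $M^0(w)+1=M^1(w)\le M^1(v_j)=M^0(v_j)$. So $v_{j+1}$ is the rightmost $0$-maximizer.
- Suppose it is $1$, and let $j$ be the odd level. Every child $w$ of $v_j$ to the left of $v_{j+1}$ has $M^1(w)=M^0(w)\le M^0(v_j)<M^1(v_j)$. So $v_{j+1}$ is the leftmost $1$-maximizer.

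Each such pair contributes to $X_0$ or $X_1$, as claimed.

*Privacy keeps both small.* Fix $b$, and suppose for now that $Y$ is drawn from $\mathcal M(S^b)$. Compare with the following reference experiment. Draw all labels of $\omega$ independently from $\pi$, draw $Y\sim\mathcal M(S(\omega))$, and then generate $t$ from the root down. On the levels where $\omega^b$ labels its path, follow the label of $\omega$, taking the first child if it is $\bot$. On the other levels, choose a uniform child.

A pair $(\omega,t)$ in the support of $(\omega^b,t)$ has probability $K^{-D}\Pi$, where $\Pi$ is the probability of its off-path labels. Its probability in the reference experiment is

$$(2K)^{-D/2}\cdot2^{-D/2}\cdot K^{-D/2}\cdot\Pi=2^{-D}K^{-D}\Pi.$$

The conditional law of $Y$ is the same in both experiments. So every event has probability at most $2^D$ times its reference probability.

In the reference experiment, $X_b$ counts only levels at which the child is uniform given $\omega$, $Y$ and the earlier digits. It is therefore binomial with parameters $D/2$ and $1/K$. Since $K\ge2^{24}$,

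$$\Pr_{Y\sim\mathcal M(S^b)}[X_b\ge D/8]\le2^D\cdot2^{D/2}K^{-D/8}\le T^{-1/16}.$$

Now return to $Y\sim\mathcal M(S^0)$. For $b=0$ this bound applies directly. For $b=1$, apply the hypothesis on $\mathcal M$ conditionally on $(\omega^0,\omega^1,t)$, which costs a factor $T^{1/32}$. Therefore

$$\Pr[\|S^0-Y\|_\infty\le D/32]\le(1+T^{1/32})T^{-1/16}\le2T^{-1/32}\le1/32.$$

Some value of $S^0$ satisfies the same bound. ∎

### B.2 Proof of Theorem 4.1

Let $L=\lfloor1/p\rfloor\ge2$. Choose disjoint closed intervals $J_{i,j}\subset(0,1)$ of equal positive length, for $i\in[m]$ and $0\le j<L$, arranged in lexicographic order. We call them *slots*, and the slots with first index $i$ form *group* $i$. Let $\mu_i$ be uniform on group $i$.

All datasets below consist of distinct points of $(0,1)$, avoid the slots, and have $F=r_i$ on some slot of group $i$. Hence $\Psi_i^{(\infty)}\ge1/L\ge p$. Points not otherwise placed go into *reservoirs* before, between and after the groups. A reservoir of a given size is an initial segment of a fixed sequence of points.

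**The logarithmic term.** We use a packing argument in the style of Hardt & Talwar (2010). Put

$$k=\left\lfloor\frac1{2\varepsilon}\log\frac{0.8\,m(L-1)}\beta\right\rfloor.$$

Then $1\le k\le R/2$. Since $L-1\ge1/(3p)$ and $m/(p\beta)\ge20$, we also have $k\ge\frac1{8\varepsilon}\log\frac m{p\beta}$.

Give the slots pairwise disjoint interval neighborhoods that avoid the reservoirs. For $S\in\{0,\dots,L-1\}^m$, place $k$ points on each side of $J_{i,S_i}$ inside its neighborhood. Fill the reservoirs so that $F=r_i$ on that slot. Their sizes are nonnegative and do not depend on $S$.

If $\operatorname{Gap}_{\max}<k$, each $o_i$ lies in the neighborhood of $J_{i,S_i}$. These success events are therefore disjoint for different $S$. There are $m(L-1)$ vectors $S$ with exactly one nonzero coordinate, and their datasets are $2k$ replacements from that of $S=0$. If the algorithm failed with probability at most $\beta$ on each of these datasets and on that of $S=0$, group privacy would give

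$$\beta\ge m(L-1)(1-\beta)e^{-2k\varepsilon}\ge\frac{0.9}{0.8}\beta,$$

a contradiction. This proves a lower bound of $\Omega\big((\log\frac1{\beta p}+\ell)/\varepsilon\big)$.

**The overhead term.** Let $D$ be the largest even integer at most $\min\{L-1,(\log_2m)/24\}$. If $D<8$, then $\min\{1/p,\ell\}=O(1)$ and the previous bound suffices. Otherwise $D=\Omega(\min\{1/p,\ell\})$. Put $K=\lfloor m^{1/D}\rfloor\ge2^{24}$ and $T=K^D\in[\sqrt m,m]$, and now let

$$k=\left\lfloor\frac{\log T}{32\varepsilon}\right\rfloor.$$

Then $k\ge1$, $k=\Omega(\ell/\varepsilon)$, and $2kD\le R$.

Given $S\in\{0,\dots,D\}^T$, set $S_i=0$ for $i>T$. For every $i$ and $0\le j<D$, place $k$ fixed points between $J_{i,j}$ and $J_{i,j+1}$. Fill the reservoirs so that

$$F=r_i+k(j-S_i)\quad\text{on }J_{i,j},\qquad0\le j\le D.$$

The spacing assumption makes all reservoir sizes nonnegative. Replacing $S$ by $S+\mathbf 1_{>t}$ moves $k$ points from the reservoir after group $t$ to the reservoir after group $T$.

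Run the algorithm on this dataset. Let $y_i$ be the number of the $kD$ fixed points of group $i$ that lie below $o_i$. This can be computed without knowing $S$, and it equals $F(o_i)-r_i+kS_i$ clipped to $[0,kD]$. Thus $|y_i-kS_i|\le\operatorname{Gap}_i(o_i)$. Let $\mathcal M(S)_i$ be the integer nearest to $y_i/k$, for $i\le T$. Since $S_i$ is an integer,

$$\|\mathcal M(S)-S\|_\infty\le2\operatorname{Gap}_{\max}/k.$$

By group privacy and $e^{k\varepsilon}\le T^{1/32}$, the map $\mathcal M$ satisfies the hypothesis of Lemma B.1. So on some dataset, with probability at least $31/32$,

$$\operatorname{Gap}_{\max}>kD/64=\Omega\big(\ell\min\{1/p,\ell\}/\varepsilon\big).$$

Both constructions use the same priors, and the larger of the two bounds is $\Omega(R)$. ∎

### B.3 Proof of Corollary 4.1

*Part 1.* If the harmonic mean is at least $p$, then every $\Psi_i\ge p/m$, and Theorem 3.1 gives the upper bound. Theorem 4.1 gives the lower bound $\Omega(\log\frac1{\beta p}/\varepsilon)$, which suffices for $m<4$.

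For $m\ge4$, put $m'=\lfloor\sqrt m\rfloor$. Apply the construction of Theorem 4.1 to the ranks $r_1,\dots,r_{m'}$, with $r_{m'+1}$ data points and quality parameter $1/m'$. Append $n-r_{m'+1}$ fixed distinct points larger than $1$. Each remaining quantile then has a fixed interval of correct answers, and we put its prior there. On these datasets,

$$\sum_i1/\Psi_i^{(\infty)}\le(m')^2+m\le2m,$$

so the harmonic mean is at least $1/2\ge p$. The error is $\Omega(\log^2(m')/\varepsilon)=\Omega(\ell^2/\varepsilon)$.

*Part 2.* For $\varepsilon_i\le\varepsilon$, Jensen's inequality gives $\Psi_i^{(\varepsilon)}\ge(\Psi_i^{(\varepsilon_i)})^{\varepsilon/\varepsilon_i}$. For $\varepsilon_i\ge\varepsilon$, we have $\Psi_i^{(\varepsilon)}\ge\Psi_i^{(\varepsilon_i)}$. In both cases

$$U_i\le\max\{1,\varepsilon/\varepsilon_i\}\log\frac m\Psi\le\ell\log\frac m\Psi,$$

and Theorem 3.1 gives the upper bound. The instances just constructed, with $\beta=1/10$, have $\log\frac{2m}{\beta\Psi}=O(\ell)$ and force error $\Omega(\ell^2/\varepsilon)$. So the prefactor must be $\Omega(\ell)$. ∎
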